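\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Pnk}{\mathcal P_{n,k}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}

\title{Hamiltonian Learning at the Optimal Step Size\\ via First-Order Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shin and Tong proved that an $s$-sparse Hamiltonian of fixed locality with $\norm H_{\op}\le\Lambda$ can be learned to $\ell_2$ error $\eps$ in total evolution time $\widetilde\cO(s/\eps)$, from forward evolution in steps of size $\widetilde\Theta(1/\Lambda)$. We give a short and elementary proof of this theorem. The algorithm cancels its current estimate after every step, measures in a random basis, and rounds the result to a sparse Hamiltonian. The analysis needs only a first-order expansion in the Frobenius norm. It uses no eigenvalue perturbation theory, phase estimation, extrapolation, or restricted isometry property. It also gives a stronger statement: the step size is $1/(32\Lambda)$, which is optimal up to a constant, and the evolution time has no logarithmic factors in $s$ or $\Lambda/\eps$.
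\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system, given the ability to let that system evolve. The best protocols reach precision $\eps$ after total evolution time of order $1/\eps$, the Heisenberg limit~\cite{HTFS,DOS,BLMT,MFPT}. They do so by interrupting the evolution with known operations, and one would like these interruptions to be rare. Suppose that all evolution times are multiples of a \emph{step size} $\tau$. Then Hamiltonians of norm at most $\Lambda$ can be identified only if $\tau<\pi/\Lambda$~\cite{ZG}.

The main theorem of Shin and Tong~\cite{ST} comes within a logarithmic factor of this limit, while keeping the best known evolution time for sparse local Hamiltonians. Their proof introduces a new technique, eigenphase engineering, in place of the older strategy of cancelling the current estimate. Earlier analyses of that strategy lost polynomial factors in the sparsity. This raises a question:
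\begin{quote}
\emph{Does plain cancellation already work at step size $\Theta(1/\Lambda)$?}
\end{quote}
We show that it does, with a proof of about three pages.

\subsection{Problem setup}

Let $\mathcal P_n:=\{I,X,Y,Z\}^{\otimes n}$, and let $\Pnk$ consist of the strings of weight between $1$ and $k$. Put $M:=|\Pnk|\le(4n)^k$. The unknown Hamiltonian $H$ belongs to the compact set
\begin{equation}\label{eq:class}
\cK:=\Bigl\{G=\sum_{P\in\Pnk}g_PP\;:\;g\in\mathbb R^M\text{ has at most $s$ nonzero entries},\ \norm G_{\op}\le\Lambda\Bigr\}.
\end{equation}
The learner knows $n,k,s,\Lambda$, but not which strings occur in $H$. It must estimate the coefficient vector $h$ of $H$ in the $\ell_2$-norm.

\medskip
\noindent\textbf{Access model.}
As in~\cite{ST}, the learner may apply $e^{-itH}$ for $t\ge0$ and may perform known quantum operations. Neither the inverse nor a controlled version of the unknown evolution is available.

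\medskip
\noindent\textbf{Metrics.}
The \emph{total evolution time} $T_{\rm tot}$ is the sum of all queried times. An algorithm has \emph{step size} $\tau$ if each of these times is a multiple of $\tau$. We also report the number of queries and the classical postprocessing time.

\subsection{Main results}

\begin{theorem}[Hamiltonian learning, informal]\label{thm:informal}
For fixed $k$, the coefficients of any $H\in\cK$ can be learned to $\ell_2$ error $\eps$, with high probability, using total evolution time $\cO(s\log(2n)/\eps)$ and step size $\Theta(1/\Lambda)$. The algorithm needs no ancillary qubits, and its postprocessing takes polynomial time. The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:efficient}.
\end{theorem}

For general $k$ and failure probability $\delta$, the guarantees compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
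\toprule
Reference & $T_{\rm tot}$ & $1/\tau$\\
\midrule
Shin and Tong~\cite[Theorem~2, Appendix~A.4]{ST} & $\widetilde\cO\bigl(\frac{3^{3k/2}s}{\eps}\log\frac n\delta\bigr)$ & $\Theta\bigl(\Lambda(k+\log\frac\Lambda\eps)\bigr)$\\
Theorem~\ref{thm:main} & $\cO\bigl(\frac{4^ks}{\eps}\log\frac M\delta\bigr)$ & $32\Lambda$\\
\bottomrule
\end{tabular}
\end{center}
Since $4<3^{3/2}$ and $\log M\le k\log(4n)$, our time bound implies theirs. A multiple of $\tau$ is also a multiple of $\tau/p$ for each integer $p\ge1$, so our step size implies theirs as well. The other results of~\cite{ST}, including energy-gap estimation, single-qubit control, certification, and the lower bound, are neither used nor reproved here.

\subsection{Comparison with previous works}

The proof in~\cite{ST} has five stages. It follows isolated eigenvalues of a controlled evolution into the complex plane, combines two circuits into an even analytic function, evaluates that function by robust phase estimation~\cite{KLY}, and extrapolates to zero time at logarithmic order. Finally, it decodes the resulting energy differences by $\ell_1$ minimization, using the restricted isometry theorem for bounded orthonormal systems~\cite{BDJR}. None of these stages appears below. The proof of Theorem~\ref{thm:main} quotes only Hoeffding's inequality and the partition of the Pauli strings into commuting classes.

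Our ingredients have clear precedents. Halving the error by cancelling the current estimate is the strategy of Dutkiewicz, O'Brien, and Schuster~\cite{DOS}; see~\cite{HKOT} for its counterpart in unitary tomography. Bakshi, Liu, Moitra, and Tang~\cite{BLMT} use the same alternating circuit as we do, and observe that a constant relative Trotter error is acceptable. They work in the $\ell_\infty$-norm and bound nested commutators of every order. In the present setting this gives time $\widetilde\cO(s^{3/2}/\eps)$ and step size $\Omega(1/(s\Lambda))$~\cite[Table~1]{ST}.

The closest work is that of Shin, Lee, and Oh~\cite{SLO}. They also estimate Pauli amplitudes of a residual evolution and truncate to a sparse Hamiltonian of bounded norm. The first term in our Lemma~\ref{lem:linear} is their Frobenius-norm Trotter bound~\cite[Eq.~(16)]{SLO}. Their algorithm, however, learns a sparse approximation to the logarithm of one alternating step and uses it to emulate shorter steps. This requires the Baker--Campbell--Hausdorff series, and its cost is quasipolynomial in $s$ when all queries last $\Omega(1/\Lambda)$.

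Lemma~\ref{lem:bonami} is a weak form of the quantum Bonami inequality of Montanaro and Osborne~\cite{MO}. That inequality has been applied to certification in~\cite{BCEOR,BCELORS} and to support recovery in~\cite{XLC}. Lemma~\ref{lem:readout} is a variant of selective process tomography with mutually unbiased bases~\cite{BPP,SBLP}. The rounding argument comes from iterative hard thresholding~\cite{BD}. Our contribution is the observation that, when every error is measured in the Frobenius norm, these tools combine with no loss in $s$.

\subsection{Overview of the techniques}

Let $G$ be the current estimate, and suppose that $D=H-G$ has normalized Frobenius norm at most $\eta$. We run $W=(e^{i\tau G}e^{-i\tau H})^m$ for time $t=m\tau$ and treat it as $I-itD$. This makes two errors. The discrete steps cause a relative error $\tau\Lambda$, because $[H,G]=-[H,D]$ has Frobenius norm at most $2\Lambda\eta$. Dropping the higher orders causes a relative error of at most $4^kt\eta$, by locality. Both are small constants when $\tau$ is a small multiple of $1/\Lambda$ and $t$ is a small multiple of $4^{-k}/\eta$.

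We never correct these errors. They may be spread over many Pauli strings, but they bias the coefficients of $D$ by only $\eta/8$ in the $\ell_2$-norm. With $\cO_k(s\log M)$ runs of $W$, the statistical error in every coefficient is a small multiple of $\eta/\sqrt s$. Rounding to a sparse Hamiltonian is sensitive to only $2s$ coefficients, so the new estimate has error at most $\eta/2$.

\section{Preliminaries and notation}

This section fixes the norms, proves a fourth-moment bound, and describes the bases used for state preparation and measurement.

\subsection{Hamiltonian norms}

Let $d:=2^n$. For an operator $A$, write $A_P:=\Tr(PA)/d$, so that $A=\sum_{P\in\mathcal P_n}A_PP$. The normalized Frobenius norm is given by
\[
\norm A_\F^2:=\Tr(A^\dagger A)/d=\sum_{P\in\mathcal P_n}|A_P|^2 .
\]
It is unitarily invariant and at most $\norm A_{\op}$. Both $\norm{AB}_\F$ and $\norm{BA}_\F$ are at most $\norm A_{\op}\norm B_\F$. For Hermitian $A$ and $B$, the Cauchy--Schwarz inequality gives
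\begin{equation}\label{eq:cs}
\norm{AB}_\F^2=\Tr(A^2B^2)/d\le\norm{A^2}_\F\norm{B^2}_\F .
\end{equation}

\begin{lemma}[Fourth moment]\label{lem:bonami}
Every Hermitian $D$ satisfies $\norm{D^2}_\F\le\sum_P4^{\wt(P)}D_P^2$. In particular, $\norm{D^2}_\F\le4^k\norm D_\F^2$ if $D$ is $k$-local.
\end{lemma}

\begin{proof}
We induct on $n$; for $n=0$ the two sides are equal. Write $D=\sum_{\nu=0}^3\sigma_\nu\otimes B_\nu$, where $\sigma_0,\dots,\sigma_3$ are $I,X,Y,Z$ and each $B_\nu$ is Hermitian. Then
\[
D^2=I\otimes\sum_{\nu=0}^3B_\nu^2+\sum_{(p,q,r)}\sigma_p\otimes\bigl(B_0B_p+B_pB_0+i[B_q,B_r]\bigr),
\]
where $(p,q,r)$ runs over the cyclic shifts of $(1,2,3)$. Put $b_\nu:=\norm{B_\nu^2}_\F^{1/2}$ and $b^2:=b_1^2+b_2^2+b_3^2$. The four terms are orthogonal, so \eqref{eq:cs} gives
\[
\norm{D^2}_\F^2\le(b_0^2+b^2)^2+\sum_{(p,q,r)}(2b_0b_p+2b_qb_r)^2
\le b_0^4+8b_0^2b^2+5b^4\le(b_0^2+4b^2)^2 .
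\]
The middle step uses $(2x+2y)^2\le6x^2+12y^2$ and $\sum b_q^2b_r^2\le b^4/3$. Now take square roots and apply the induction hypothesis to each $b_\nu^2$.
\end{proof}

\subsection{Mutually unbiased bases}

The $d^2-1$ nonidentity Pauli strings can be partitioned into $d+1$ classes, each consisting of $d-1$ commuting strings~\cite{LBZ}. Add $I$ to every class and call the resulting sets $\cC_0,\dots,\cC_d$. Let $\cB_a$ be a common orthonormal eigenbasis of $\cC_a$, and let $\cB$ be the list of all $d(d+1)$ basis vectors.

The $d$ strings in $\cC_a$ are linearly independent, so they span the operators that are diagonal in $\cB_a$. The orthogonal projection onto this span can therefore be written in two ways:
\begin{equation}\label{eq:dephase}
\sum_{\phi\in\cB_a}\bra\phi A\ket\phi\,\ket\phi\bra\phi=\sum_{Q\in\cC_a}A_QQ .
\end{equation}
Summing over $a$ gives, for every operator $A$,
\begin{equation}\label{eq:design}
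\sum_{\phi\in\cB}\bra\phi A\ket\phi\,\ket\phi\bra\phi=A+\Tr(A)\,I .
\end{equation}
If $\psi\in\cB_b$ and $P\in\mathcal P_n$, then $A=P\ket\psi\bra\psi P$ has trace one. It lies in the span of $\cC_b$, because conjugation by $P$ only changes the signs of Pauli strings. For $a\ne b$, the right side of \eqref{eq:dephase} is then $I/d$. Hence
\begin{equation}\label{eq:unbiased}
|\bra\phi P\ket\psi|=d^{-1/2}\qquad\text{for all $P\in\mathcal P_n$ and all $\phi,\psi$ from different bases.}
\end{equation}

\section{First-order cancellation for halving the error}\label{sec:halving}

The learning algorithm repeats a single subroutine, which has the following guarantee.

\begin{theorem}[Halving the error]\label{thm:halving}
Let $H\in\cK$, $0<\eta\le\Lambda$, $\delta\in(0,1/3)$, and $\tau=1/(32\Lambda)$. There is a procedure that takes $G\in\cK$ and returns $G'\in\cK$, using only queries to $e^{-i\tau H}$, no ancillary qubits, and total evolution time $\cO(4^ks\,\eta^{-1}\log(M/\delta))$. If $\norm{H-G}_\F\le\eta$, then $\norm{H-G'}_\F\le\eta/2$ with probability at least $1-\delta$.
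\end{theorem}

The proof uses two lemmas. The first expands the alternating circuit to first order. It requires no bound on the norm of $G$.

\begin{lemma}[First-order expansion]\label{lem:linear}
Let $H,G$ be Hermitian with $\norm H_{\op}\le\Lambda$, and put $D:=H-G$. For $\tau>0$, an integer $m\ge1$, and $t:=m\tau$,
\[
(e^{i\tau G}e^{-i\tau H})^m=I-itD+R,\qquad
\norm R_\F\le t\tau\Lambda\norm D_\F+\frac{t^2}2\norm{D^2}_\F .
\]
\end{lemma}

\begin{proof}
For $u=j\tau+r$ with $j\in\{0,1,\dots\}$ and $0\le r<\tau$, define
\[
W(u):=(e^{i\tau G}e^{-i\tau H})^je^{irG}e^{-irH},\qquad D(u):=e^{irH}De^{-irH}.
\]
The unitary $W(u)$ is continuous in $u$, and $W'(u)=-iW(u)D(u)$ between multiples of $\tau$. Integrating this equation twice gives $W(t)=I-itD+R$ with
\[
R=-i\int_0^t(D(u)-D)\,du-\int_0^t\!\int_0^uW(v)D(v)D(u)\,dv\,du .
\]
We have $\norm{D(u)-D}_\F\le r\norm{[H,D]}_\F\le2r\Lambda\norm D_\F$, and $r$ has average $\tau/2$ on $[0,t]$. This bounds the first integral. By unitary invariance and \eqref{eq:cs}, the second integrand has norm at most $\norm{D^2}_\F$.
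\end{proof}

The second lemma shows that one run of the circuit gives information about all of its Pauli coefficients at once.

\begin{lemma}[Simultaneous readout]\label{lem:readout}
With one use of an $n$-qubit unitary $W$ and no ancillary qubits, one can sample real random variables $(\xi_P)_{P\in\Pnk}$ such that
\[
|\xi_P|\le3/2,\qquad \E\,\xi_P=\im\bigl(W_I\overline{W_P}\bigr).
\]
\end{lemma}

\begin{proof}
Prepare a uniformly random $\psi\in\cB$ and apply $W$. Measure in a basis chosen uniformly from the $d$ bases other than that of $\psi$. On outcome $\phi$, set
\[
\xi_P:=(d+1)\im\bigl(\langle\psi|\phi\rangle\bra\phi P\ket\psi\bigr).
\]
By \eqref{eq:unbiased}, $|\xi_P|\le(d+1)/d\le3/2$. The expression defining $\xi_P$ vanishes when $\phi$ and $\psi$ belong to the same basis, so the expectation may be summed over all $\phi\in\cB$. With $\rho:=W\ket\psi\bra\psi W^\dagger$, identity \eqref{eq:design} gives
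\[
\E[\xi_P\mid\psi]=\frac{d+1}d\im\bra\psi(\rho+I)P\ket\psi
=\frac{d+1}d\im\bigl(\bra\psi W\ket\psi\bra\psi W^\dagger P\ket\psi\bigr).
\]
Averaging over $\psi$ and using \eqref{eq:design} again, now with $A=W$, we obtain
\[
\E\,\xi_P=\frac1{d^2}\im\Tr\bigl[(W+\Tr(W)I)W^\dagger P\bigr]=\im\bigl(W_I\overline{W_P}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Set
\[
m:=\Bigl\lceil\frac\Lambda{4^k\eta}\Bigr\rceil,\qquad t:=m\tau,\qquad
N:=\Bigl\lceil\frac{576\,s}{(t\eta)^2}\log\frac{2M}\delta\Bigr\rceil .
\]
The procedure has two steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:readout} to $W:=(e^{i\tau G}e^{-i\tau H})^m$ in $N$ independent runs. Let $\bar\xi_P$ be the sample means.
\item Return an element $G'\in\cK$ that is nearest in Frobenius norm to $\widetilde H:=G+t^{-1}\sum_{P\in\Pnk}\bar\xi_PP$.
\end{enumerate}

\emph{Evolution time.} Either $m=1$ or $m\le2\Lambda/(4^k\eta)$. In both cases
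\begin{equation}\label{eq:teta}
4^{-k}/32\le t\eta\le1/32 .
\end{equation}
The total evolution time is therefore $Nt=\cO\bigl(s\log(M/\delta)/(t\eta^2)\bigr)=\cO(4^ks\,\eta^{-1}\log(M/\delta))$.

\emph{Bias.} Let $D:=H-G$ and assume $\norm D_\F\le\eta$. We claim that $m\norm{D^2}_\F\le2\Lambda\eta$. For $m=1$ this follows from $\norm D_{\op}\le2\Lambda$. Otherwise it follows from $m\le2\Lambda/(4^k\eta)$ and Lemma~\ref{lem:bonami}. Lemma~\ref{lem:linear} now gives
\begin{equation}\label{eq:R}
W=I-itD+R,\qquad\norm R_\F\le t\eta/16 .
\end{equation}
Since $D$ is traceless, $W_I=1+R_I$. For $P\ne I$ we have $\overline{W_P}=itD_P+\overline{R_P}$, and so
\[
W_I\overline{W_P}=itD_P+itR_ID_P+W_I\overline{R_P}.
\]
Take imaginary parts and divide by $t$. Since $|R_I|\le\norm R_\F$ and $|W_I|\le1$, the triangle inequality gives
\begin{equation}\label{eq:bias}
\Bigl(\sum_{P\in\Pnk}\bigl(t^{-1}\E\,\xi_P-D_P\bigr)^2\Bigr)^{1/2}\le(t\eta+1)\frac{\norm R_\F}t\le\frac\eta8 .
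\end{equation}

\emph{Statistical error.} By Hoeffding's inequality~\cite{Hoeffding}, the mean of $N$ independent variables in $[-3/2,3/2]$ differs from its expectation by more than $\gamma$ with probability at most $2e^{-2N\gamma^2/9}$. Take $\gamma=t\eta/(8\sqrt{2s})$. A union bound shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
t^{-1}|\bar\xi_P-\E\,\xi_P|\le\frac\eta{8\sqrt{2s}}\qquad\text{for all }P\in\Pnk .
\end{equation}

\emph{Rounding.} Assume \eqref{eq:noise}. Let $S$ be the set of strings that occur in $H$ or in $G'$, so that $|S|\le2s$. Put $\widetilde H|_S:=\sum_{P\in S}\widetilde H_PP$. Because $H\in\cK$, we have $\norm{G'-\widetilde H}_\F^2\le\norm{H-\widetilde H}_\F^2$. Strings outside $S$ contribute equally to both sides, so $\norm{G'-\widetilde H|_S}_\F\le\norm{H-\widetilde H|_S}_\F$. By the triangle inequality, \eqref{eq:bias}, and \eqref{eq:noise},
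\[
\norm{H-G'}_\F\le2\norm{H-\widetilde H|_S}_\F
=2\Bigl(\sum_{P\in S}\bigl(t^{-1}\bar\xi_P-D_P\bigr)^2\Bigr)^{1/2}
\le2\Bigl(\frac\eta8+\frac\eta8\Bigr)=\frac\eta2 .\qedhere
\]
\end{proof}

\section{Local Hamiltonian learning at the optimal step size}

We now iterate Theorem~\ref{thm:halving}, starting from the zero Hamiltonian.

\begin{theorem}[Sparse local Hamiltonian learning]\label{thm:main}
Let $H=\sum_{P\in\Pnk}h_PP$ belong to $\cK$, and let $\eps>0$ and $\delta\in(0,1/3)$. There is an algorithm whose output $\widehat h$ satisfies $\norm{\widehat h-h}_2\le\eps$ with probability at least $1-\delta$. It uses no ancillary qubits and queries only $e^{-i\tau H}$, with
\[
\tau=\frac1{32\Lambda},\qquad T_{\rm tot}=\cO\Bigl(\frac{4^ks}\eps\log\frac M\delta\Bigr).
\]
The implied constant is universal.
\end{theorem}

\begin{proof}
Let $G_0:=0$, so that $\norm{H-G_0}_\F\le\Lambda$. If $\eps\ge\Lambda$, output zero. Otherwise put $J:=\lceil\log_2(\Lambda/\eps)\rceil$. For $j=0,\dots,J-1$, obtain $G_{j+1}$ from $G_j$ by Theorem~\ref{thm:halving}, with $\eta_j:=2^{-j}\Lambda$ and $\delta_j:=2^{j-J}\delta$. Output the coefficients of $G_J$.

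Since $\sum_j\delta_j<\delta$, all rounds succeed with probability at least $1-\delta$. In that case $\norm{\widehat h-h}_2=\norm{H-G_J}_\F\le2^{-J}\Lambda\le\eps$. Writing $\ell=J-j$, we have $\eta_j>2^{\ell-1}\eps$, and so
\[
T_{\rm tot}=\cO\Bigl(\frac{4^ks}\eps\sum_{\ell\ge1}2^{-\ell}\Bigl(\ell+\log\frac M\delta\Bigr)\Bigr)
=\cO\Bigl(\frac{4^ks}\eps\log\frac M\delta\Bigr).\qedhere
\]
\end{proof}

This proves the learning theorem of~\cite{ST}. Its authors also note that, for fixed $k$, their algorithm makes $\widetilde\cO(s\Lambda/\eps)$ queries and has polynomial postprocessing time. Rounding to $\cK$ may be expensive because of the operator-norm constraint. For fixed $k$, we can drop that constraint.

\begin{corollary}[Polynomial postprocessing]\label{cor:efficient}
For fixed $k$, the accuracy and evolution time of Theorem~\ref{thm:main} can be achieved at step size $\tau=4^{-k}/(32\Lambda)$, with $\cO(s\Lambda\eps^{-1}\log(M/\delta))$ queries and $\operatorname{poly}(n,s,\log(\Lambda/\eps),\log(1/\delta))$ arithmetic operations of postprocessing.
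\end{corollary}

\begin{proof}
Delete the condition $\norm G_{\op}\le\Lambda$ on the estimates, and take $m:=\lceil\Lambda/\eta\rceil\le2\Lambda/\eta$. Then \eqref{eq:teta} still holds. Lemma~\ref{lem:bonami} gives $m\norm{D^2}_\F\le2\cdot4^k\Lambda\eta$, so Lemma~\ref{lem:linear} again gives \eqref{eq:R}. The rest of the analysis is unchanged, and the number of queries is $T_{\rm tot}/\tau$.

Rounding now means keeping the $s$ coefficients of $\widetilde H$ that are largest in absolute value. The bases $\cB_a$ can be chosen to have explicit Clifford circuits of polynomial size~\cite{BPP}. To compute $\xi_P$ for $\psi\in\cB_a$ and $\phi\in\cB_b$, use Gaussian elimination over $\mathbb F_2$ to find the unique $Q\in\cC_a$ and $Q'\in\cC_b$ with $QQ'$ proportional to $P$. Expanding the two projectors in Pauli strings gives
\[
\langle\psi|\phi\rangle\bra\phi P\ket\psi=d^{-2}\bra\psi Q\ket\psi\bra\phi Q'\ket\phi\Tr(QQ'P).
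\]
Each round therefore takes $NM\operatorname{poly}(n)$ operations, where $N=\cO(16^ks\log(M/\delta_j))$.
\end{proof}

The known unitary $e^{i\tau G}$ need not be implemented exactly. An operator-norm error of $\tau\eta/32$ per step adds at most $t\eta/32$ to $\norm R_\F$, and \eqref{eq:bias} remains true. While $\norm{H-G}_\F\le\Lambda$, we have $\sum_P|G_P|\le2\sqrt s\,\Lambda$. A first-order product formula then reaches this accuracy with $\cO(s^2\Lambda/\eta)$ Pauli rotations.

\section{Discussion and future work}

The logarithm in the step size of~\cite{ST} comes from extrapolation, which reduces the bias to $\eps$ all at once. An adaptive learner only needs the bias to be a fraction of its current error, and a step of size $\Theta(1/\Lambda)$ achieves this. The price is that the controls simulate a learned Hamiltonian and change over $\lceil\log_2(\Lambda/\eps)\rceil$ rounds. The controls of~\cite{ST} can be fixed in advance, and they have a single-qubit version for which our argument offers no substitute.

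Locality enters only through Lemma~\ref{lem:bonami} and the value of $M$. The sharper bound $\norm{D^2}_\F\le3^k\norm D_\F^2$ for $k$-local Hermitian $D$~\cite[Corollary~8.9]{MO} replaces $4^k$ by $3^k$ throughout. Without locality, $D$ still has at most $2s$ terms, so $\norm{D^2}_\F\le\norm D_{\op}\norm D_\F\le2\sqrt s\,\norm D_\F^2$. The same proof, with $2\sqrt s$ in place of $4^k$, thus learns any traceless $s$-sparse Hamiltonian of norm at most $\Lambda$ at step size $1/(32\Lambda)$. The evolution time is $\cO(s^{3/2}(n+\log(1/\delta))/\eps)$, and we make no claim about postprocessing in this case. We do not know whether linear dependence on $s$ is possible there. For local Hamiltonians, our result does not close the gap to the lower bound $\Omega_k(s^{1-1/(2k)}/\eps)$ of~\cite{ST}.

\end{document}
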